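# Switching Central Patterns by Kicking a Subset of Barrier-Coupled Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-wise monotone barrier coupling law of Lee, Mostajeran and Van Goffrier gives a network on the circle finitely many phase-locked central patterns, and an impulsive kick can change the pattern. We determine which changes are possible when only a subset of the agents, containing a root of the graph, can be kicked. We prove that finitely many kicks lead from the steady state of one pattern to another pattern if and only if the two have the same image in an explicit quotient of a sandpile group. This holds for real analytic couplings with arbitrary intrinsic frequencies, and for continuously differentiable couplings with almost all intrinsic frequencies. For pairwise distinct agents, mutual reachability of all patterns reduces to a rank test modulo every prime. With unit weights and analytic couplings, any one agent suffices with high probability on a dense Erdős–Rényi graph, whereas an $\ell\times\ell$ grid needs at least $\ell/4$ agents.

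## 1. Introduction

Agents that seek agreement on the circle usually have several possible steady states [1]. Lee, Mostajeran and Van Goffrier [2] turn this into a design tool. Their coupling law has a barrier at each agent. The barriers cut the state space into invariant regions, and each region carries one phase-locked *central pattern*. The pattern is changed by a *kick* across a barrier. They suggest a fleet of drones in which a few members detect an obstacle and trigger a change of formation.

This suggestion raises a question that [2] does not consider. **If only some agents can be kicked, which patterns can they reach?** A kick is felt at once only by the kicked agents and those that listen to them. All other barriers remain impassable, and the number of patterns can be superexponential in the number of agents.

Related work addresses different questions. Control of oscillator networks has been used to enforce synchronization [3] and to assign a pattern by tuning parameters [4]. In leader–follower networks, symmetries and equitable partitions obstruct controllability, for linear [5,6] and nonlinear [7] dynamics. These partitions do not characterize controllability even in the linear case [8]. There are also accessibility and controllability criteria for recurrent neural networks [9,10], which have no impassable barriers. Small generating sets of sandpile groups have been studied as a combinatorial problem [11,12]. We know of no earlier characterization of the transitions available under barrier coupling.

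We give one, assuming that the kicked set contains a root, that the network starts in a steady state, and that the couplings are analytic or the intrinsic frequencies avoid a null set.

1. Reachability between patterns is an equivalence relation. Its classes are the elements of an explicit finite abelian group (Theorem 1).
2. For pairwise distinct agents, all patterns are mutually reachable exactly when certain rows of the Laplacian are linearly independent modulo every prime (Theorem 2).
3. On a dense random graph with unit weights and analytic couplings, with high probability every single agent can select every pattern, even if all agents are identical (Theorem 3).
4. For pairwise distinct agents, we find the least number of kicked agents on unit-weight square grids, exactly for seven residues of the side length modulo 8 and within one for the eighth (Theorem 4). On general weighted graphs this minimization is NP-hard, and a greedy rule comes within a logarithmic factor (Theorem 5).

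Section 2 describes the mechanism, and Section 3 collects the graph theory. Section 4 states the main theorem. Sections 5 and 6 treat the analysis and design of kicked sets, and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The standard basis vectors are $e_i$, the all-ones vector is $1$, and $1_C$ is the indicator of $C$. Index sets as subscripts denote subvectors and submatrices. All norms are maximum norms.

## 2. Motivation: What a Kick Can Distinguish

Consider $N$ agents with all-to-all unit coupling, and shift the phase of one of them by $s$. The coupling argument of every other agent then increases by $s$. If those agents are identical and in a steady state, they are equally far from their barriers, so they cross together. If their intrinsic frequencies differ, their distances differ, and they cross one after another as $s$ grows. We shall see that there are $N^{N-2}$ classes of mutually reachable patterns in the first case and only one in the second.

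On a sparse graph two further effects appear. First, adding $2\pi$ to a phase does not change the state on the torus, so a crossing at a remote agent can be equivalent to a combination of crossings near the kicked agent. Whether this happens is a question about integer matrices. Second, identical neighbors of the kicked agent can be separated during a transient, because the network behind them responds differently. The main theorem accounts for both effects and shows that there are no others.

## 3. Graph Theoretical Preliminaries

Let $\mathcal N=\{1,\dots,N\}$, and let $\alpha_{ij}$ be nonnegative integer weights with $\alpha_{ii}=0$. If $\alpha_{ij}>0$, there is an edge from $j$ to $i$, and $i$ *listens to* $j$. The Laplacian is defined by
$$(\mathcal L\theta)_i=\sum_j\alpha_{ij}(\theta_i-\theta_j).$$
A *root* is a node from which every node can be reached along edges.

Fix a set $U$ of *leaders*, the agents that can be kicked. The agents in $F=\mathcal N\setminus U$ are *followers*. We split $F$ into the set $W$ of *listeners*, which listen to some leader, and the set $R=F\setminus W$ of *remote* agents. Put
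$$A=-\mathcal L_{FF},\qquad B=-\mathcal L_{FU},\qquad\text{so that}\quad A1+B1=0.$$
If $U$ contains a root, then $\mathcal L_{FF}$ is a nonsingular M-matrix. In particular, there is a positive diagonal matrix $\Xi$ such that $\Xi A+A^T\Xi$ is negative definite [13, Chapter 6]. The finite group $\mathbb Z^F/A\mathbb Z^F$ is the sandpile group with sink set $U$. For $U=\{r\}$, its order is the weighted number $\tau_r$ of spanning trees rooted at $r$.

For a partition $\Sigma$ of $F$, let $V_\Sigma\subseteq\mathbb R^F$ be the space of vectors constant on each class. Suppose that each follower has a type. We call $\Sigma$ *balanced* if each class has a single type and
$$B\mathbb R^U\subseteq V_\Sigma,\qquad AV_\Sigma\subseteq V_\Sigma. \tag{1}$$
Condition (1) says that members of one class receive the same weight from each leader and the same total weight from each other class. This is the almost equitable condition of [6].

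The partition into singletons is balanced. The join of two balanced partitions is balanced, since its space is the intersection of their spaces. Hence there is a coarsest balanced partition, which we denote by $\Pi$. By (1), each of its classes lies in $W$ or in $R$. Define
$$\Gamma=A\mathbb Z^F+\sum_{C\in\Pi,\ C\subseteq W}\mathbb Z\,1_C,\qquad Q(U)=\mathbb Z^F/\Gamma. \tag{2}$$
The columns of $B$ are constant on classes and supported on $W$, so they belong to $\Gamma$.

## 4. Barrier Coupling Law with Kicked Agents

The coupling law of [2] is
$$\dot\theta_i=\omega_i+f_i(\nu_i+\phi_i),\qquad \nu=-\mathcal L\theta, \tag{3}$$
where $\omega_i\in\mathbb R$, $\phi_i\in[-\pi,\pi)$, and $f_i$ is extended $2\pi$-periodically from $(-\pi,\pi)$. The *walls* of agent $i$ are the states with $\nu_i+\phi_i\in\pi+2\pi\mathbb Z$. If $i$ listens to nobody, we take $\phi_i\ne-\pi$, since otherwise (3) is nowhere defined.

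**Assumption 1.** The set $U$ contains a root.

For a strongly connected graph, this only requires $U\neq\emptyset$.

**Assumption 2.** Each $f_i:(-\pi,\pi)\to\mathbb R$ is continuously differentiable and strictly increasing, and $f_i(s)\to\pm\infty$ as $s\to\pm\pi$.

Write $g_i=\omega_i+f_i$ and $h_i=g_i^{-1}:\mathbb R\to(-\pi,\pi)$. The type of agent $i$ is the function $g_i$. Two agents are *identical* if they have the same type, and *distinct* otherwise. Phase biases play no part in this definition.

**Assumption 3.** At least one of the following holds.

- **(a)** Every $f_i$ is real analytic on $(-\pi,\pi)$.
- **(b)** The agents are pairwise distinct. For each $j$, the sets $(\pi-h_i(0)+2\pi\mathbb Z)/\alpha_{ij}$, indexed by the $i$ with $\alpha_{ij}>0$, are pairwise disjoint.

Case (a) includes the tangent couplings used in the examples of [2]. For any fixed couplings satisfying Assumption 2, case (b) holds for almost every $\omega$. Indeed, $h_i(0)=f_i^{-1}(-\omega_i)$ is injective in $\omega_i$. Thus, given $\omega_k$, the conditions on a pair $i\ne k$ exclude only countably many values of $\omega_i$.

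We work with phases lifted to $\mathbb R^N$. The *cell* with *label* $n\in\mathbb Z^N$ is
$$\Theta_n=\{\theta:\ \nu+\phi-2\pi n\in(-\pi,\pi)^N\}.$$
We use the following facts from [2, Theorems 1–4].

- Solutions starting in a cell exist for all positive time and remain in it.
- Each nonempty cell contains a steady-state solution $\psi+\bar\omega t1$, unique up to a common rotation. Its frequency and phase differences form the central pattern to which all solutions in the cell converge.
- Two nonempty cells $\Theta_n$ and $\Theta_{n'}$ carry the same pattern if and only if $n-n'\in\mathcal L\mathbb Z^N$.

A *kick* replaces $\theta_U$ by $\theta_U+w$, for some $w\in\mathbb R^U$ such that the new state is off all walls. A pattern $P'$ is *reachable* from $P$ if, starting on the steady-state solution of $P$, finitely many kicks at freely chosen times bring the state into a cell of $P'$. Between kicks, all agents obey (3). A set $U$ containing a root is a *switching set* if every pattern is reachable from every other.

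If $P$ is carried by $\Theta_n$, put
$$\chi(P)=n_F+\Gamma\in Q(U).$$
This is well defined, because $(\mathcal L\delta)_F=-A\delta_F-B\delta_U\in\Gamma$ for $\delta\in\mathbb Z^N$.

**Theorem 1.** *Under Assumptions 1–3, $P'$ is reachable from $P$ if and only if $\chi(P')=\chi(P)$. The map $\chi$ is onto, so there are exactly $|Q(U)|$ classes of mutually reachable patterns. The same holds if every kick must be smaller than a prescribed positive number.*

*Proof.* Appendix B.1 shows that $\chi$ is onto and is conserved. Appendices B.2 and B.3 construct the kicks, using the lemmas of Appendix A. ∎

Thus every transition can be undone. The number of classes does not depend on the phase biases. It depends on the couplings and frequencies only through which followers are identical.

**Remark 1.** The impulsive nature of the input matters. If the leaders' phases are steered with bounded velocity, the proof of Lemma A1 shows that no follower crosses a wall. For $U=\{r\}$, the class of $n_F$ in the whole sandpile group is then conserved, and all $\tau_r$ values occur. Kicks reduce this group to its quotient $Q(U)$.

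## 5. Analysis of Switching Sets

Deleting the listener coordinates maps $Q(U)$ onto the group
$$\overline Q(U)=\mathbb Z^R/\mathcal L_{R\mathcal N}\mathbb Z^N\ \cong\ \mathbb Z^N\Big/\Big(\mathcal L\mathbb Z^N+\sum_{i\in U\cup W}\mathbb Ze_i\Big). \tag{4}$$
Here we used $\mathcal L_{RU}=0$. This group depends only on $U$ and the weighted graph.

**Theorem 2.** *Let Assumptions 1–3 hold. If $U$ is a switching set, then the rows of $\mathcal L$ indexed by $R$ are linearly independent modulo every prime.*

*Suppose that every listener is a singleton class of $\Pi$, as happens when the followers are pairwise distinct. Then this condition is also sufficient. Moreover, the number of reachability classes is the greatest common divisor of the $|R|\times|R|$ minors of $\mathcal L_{R\mathcal N}$, taken to be $1$ if $R=\emptyset$.*

*Proof.* By the Smith normal form, $|\overline Q(U)|$ is this greatest common divisor. It equals $1$ exactly when $\mathcal L_{R\mathcal N}$ has full row rank modulo every prime. If all listeners are singletons, then $\Gamma$ contains $e_i$ for each $i\in W$, so $Q(U)\cong\overline Q(U)$. Now apply Theorem 1. ∎

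**Remark 2.** Remote agents never change their labels, so the image of $\chi$ in $\overline Q(U)$ is conserved from any initial state. The finer invariant $\chi$ uses the steady initial state. A successful sequence of kicks also works from all sufficiently close initial states, because cells are open.

**Example 1.** Take the complete graph with unit weights and analytic couplings. All followers are listeners, and $\Pi$ is the partition by type. Since $\mathcal L_{FF}=NI-11^T$ and $1\in\Gamma$,
$$Q(U)\cong(\mathbb Z/N\mathbb Z)^{|F|-|\Pi|}.$$
Hence a nonempty $U$ is a switching set exactly when the followers are pairwise distinct. One leader suffices for distinct agents, while identical agents need $N-1$.

The behavior of identical agents in this example is exceptional among dense graphs.

**Theorem 3.** *Fix $q\in(0,1)$, and give unit weights to the undirected random graph $G(N,q)$. With probability $1-O_q(1/N)$, the graph is connected and has the following property. For all real analytic couplings satisfying Assumption 2, all intrinsic frequencies and all phase biases, every single agent forms a switching set.*

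*Proof.* Appendix C shows that, with this probability, both conditions of Theorem 2 hold for every choice of one leader. ∎

## 6. Design of Switching Sets

Assumptions 2 and 3 hold throughout this section.

### 6.1. Design Guideline for Sparse Graphs

Consider a connected undirected graph with unit weights and $N\ge2$. Mark $U\cup W$. Whenever a marked node has exactly one unmarked neighbor, mark that neighbor. The set $U$ is *power dominating* if all nodes are eventually marked [14,15].

The next proposition adapts familiar arguments: the elimination of generators in [11], and the nullity bound for power domination in [15,16].

**Proposition 1.** *A power dominating set whose listeners are singleton classes is a switching set. Conversely, if the maximum degree is $\Delta$, then every switching set satisfies*
$$|U|\ge \frac1\Delta\dim_{\mathbb F_p}\ker\mathcal L\qquad\text{for every prime }p.$$

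*Proof.* In the second presentation in (4), column $k$ of $\mathcal L$ gives the relation
$$\deg(k)e_k=\sum_{i\text{ adjacent to }k}e_i.$$
By induction, $e_i=0$ for every marked node $i$. This proves the first claim.

If $U$ is a switching set, the vectors $e_i$ with $i\in U\cup W$ span $\mathbb F_p^N/\mathcal L\mathbb F_p^N$. A leader $j$ and its neighbors supply $\deg(j)+1$ vectors, which satisfy the nontrivial relation given by column $j$. They therefore span at most $\Delta$ dimensions. ∎

**Theorem 4.** *On the $\ell\times\ell$ grid with unit weights, $\ell\ge2$, every switching set has at least $\lceil\ell/4\rceil$ agents. For pairwise distinct agents, the minimum equals $\lceil\ell/4\rceil$ if $\ell\not\equiv4\pmod8$, and is $\ell/4$ or $\ell/4+1$ otherwise.*

*Proof.* Let $S$ be the Laplacian of the path on $\ell$ nodes. The grid Laplacian acts on $\ell\times\ell$ arrays by $M\mapsto SM+MS$. Modulo $2$, its kernel contains $I,S,\dots,S^{\ell-1}$. These are independent, because $S$ is tridiagonal with nonzero entries next to the diagonal. Proposition 1 gives the lower bound.

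Dorfling and Henning [17] proved that the least size of a power dominating set of this grid is $\lceil(\ell+1)/4\rceil$ if $\ell\equiv4\pmod 8$, and $\lceil\ell/4\rceil$ otherwise. Proposition 1 gives the upper bound. ∎

### 6.2. Design Guideline for General Graphs

Start with $U=\{r\}$ for a root $r$. While $\overline Q(U)\neq0$, add an agent that makes $|\overline Q(U)|$ as small as possible. This takes polynomial time, since Smith normal forms can be computed in polynomial time [18]. Its analysis is the usual one for submodular covering [19].

**Theorem 5.** *Suppose that the graph has a root $r$ and that the agents are pairwise distinct. Let $\kappa$ be the least size of a switching set. The greedy rule returns a switching set of size at most*
$$2+\kappa\ln\log_2(2\tau_r).$$
*Computing $\kappa$ is NP-hard, even for undirected graphs with all edge weights equal to $2$.*

*Proof.* Let $U^*$ be an optimal set and $U$ the current set. Let $H_j\subseteq\overline Q(U)$ be generated by $e_j$ and the $e_i$ with $\alpha_{ij}>0$. Since $\overline Q(U^*)=0$, the subgroups $H_j$ with $j\in U^*$ generate $\overline Q(U)$. One of them therefore has order at least $|\overline Q(U)|^{1/\kappa}$.

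As $\overline Q(U\cup\{j\})=\overline Q(U)/H_j$, each step multiplies $\log_2|\overline Q(U)|$ by at most $1-1/\kappa$. This quantity starts at no more than $\log_2\tau_r$, and it vanishes once it is below $1$. Hence $1+\lfloor\kappa\ln\log_2(2\tau_r)\rfloor$ steps suffice.

If all edge weights are $2$, then $\mathcal L$ vanishes modulo $2$. By Theorem 2, $U$ is a switching set exactly when $R=\emptyset$, that is, when $U$ is a dominating set. Minimum domination in connected graphs is NP-hard [20]. ∎

If the weighted in-degrees are at most $d\geq 1$, then $\tau_r\le d^{N-1}$, so the coefficient of $\kappa$ is at most $\ln N+\ln\log_2(2d)$.

### 6.3. Detuning Instead of Adding Leaders

Identical listeners can be separated by modifying an agent far from them.

**Example 2.** Take the undirected ring on $\mathbb Z/N\mathbb Z$, $N\ge3$, with unit weights, analytic couplings and $U=\{0\}$. Then
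$$|Q(U)|=\begin{cases}N,&\text{if } g_i=g_{-i}\text{ for every }i,\\ 1,&\text{otherwise.}\end{cases}$$

In the first case, the pairs $\{i,-i\}$ form a balanced partition, so the listeners form one class. Their indicator is $-A1$. Thus $\Gamma=A\mathbb Z^F$, which has index $\tau_0=N$.

Conversely, suppose that $\{i,-i\}$ is a class for $1\le i\le k$, where $k\ge1$ and $k+1<N/2$. Outside these classes, $A1_{\{k,-k\}}$ is the indicator of $\{k+1,-k-1\}$, so this pair is a union of classes. It cannot be split, because $Ae_{k+1}$ takes different values at $k$ and $-k$. By induction, the listeners form one class only if $g_i=g_{-i}$ for all $i$. Otherwise they are singletons, and Proposition 1 applies because $\{0\}$ is power dominating.

In a ring of identical agents, it therefore suffices to change one frequency $\omega_i$ with $i\ne-i$, by any nonzero amount, to let agent $0$ select every pattern.

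## 7. Conclusions

Under Assumptions 1–3, the transitions that a set of kicked agents can produce from a steady state are classified by one finite group. The group combines an arithmetic obstruction, caused by the barriers that no kick can cross, with a synchrony obstruction, caused by listeners that always cross together.

The proof gives no bound on the number of kicks or on the time they take, and it may use rapid, precisely chosen kicks. Quantitative bounds, a prescribed waiting time between kicks, and kicked sets that contain no root are left open.

## Appendix A. Essential Lemmas on the Driven Network

We assume $F\ne\emptyset$, since otherwise one kick reaches any cell. For $m\in\mathbb Z^F$, put
$$x=A\theta_F+B\theta_U+\phi_F-2\pi m,\qquad X=(-\pi,\pi)^F,\qquad Y_m=\{\theta:x\in X\}.$$
Thus $Y_m$ consists of the states with follower label $m$. Leaders may lie on their walls. Let $Y=\bigcup_mY_m$.

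In a *driven trajectory*, the followers obey (3), while $\dot\theta_U=u(t)$ is prescribed and piecewise constant with finitely many pieces. Then
$$\dot x=Ag(x)+Bu, \tag{A1}$$
where $g(x)=(g_i(x_i))_{i\in F}$. Write $h(\Omega)=(h_i(\Omega))_{i\in F}$.

**Lemma A1.** *Under Assumptions 1 and 2, every solution of (A1) remains in a compact subset of $X$ for all positive time. If eventually $u=\Omega1$, then $x(t)\to h(\Omega)$.*

*Proof.* The velocities $v=\dot\theta$ satisfy
$$\dot v_i=g_i'(x_i)\sum_j\alpha_{ij}(v_j-v_i),\qquad i\in F.$$
The coefficients are nonnegative. By the maximum principle, $\|v_F(t)\|\le\max\{\|v_F(0)\|,\sup\|u\|\}$. Since $v_F=g(x)$, the barrier property gives the first claim.

When $u=\Omega1$, put $y=g(x)-\Omega1$, so that $\dot x=Ay$. The function
$$\sum_{i\in F}\Xi_{ii}\int_{h_i(\Omega)}^{x_i}\big(g_i(s)-\Omega\big)\,ds$$
has derivative $y^T\Xi Ay$, which is negative unless $x=h(\Omega)$. LaSalle's principle gives the second claim. ∎

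We next use two standard results on a family of real analytic vector fields [21, Chapters 5 and 8]. The *orbit* of a point is the set reached by concatenating their forward and backward flows.

- By the Nagano–Sussmann theorem, an orbit is a connected immersed analytic submanifold. Its tangent spaces are the values of the Lie algebra generated by the family.
- By Krener's theorem, the set reached using only forward flows has nonempty interior in the orbit.

Linear independence of activation functions is also the basis of the accessibility results in [9], and singularities are used to distinguish neurons in [22]. Here the barriers provide the singularities, and the argument is propagated along the graph.

**Lemma A2.** *Under Assumptions 1, 2 and 3(a), the set reachable from $h(0)$ under (A1) has nonempty interior in $V_\Pi$.*

*Proof.* Let $O$ be the orbit of $h(0)$ under the fields $Ag(x)+Bu$ on $X$. By Lemma A1, its closure in $\mathbb R^F$ contains every $h(\Omega)$. Letting $\Omega\to\pm\infty$, it also contains $\pm\pi1$.

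Define a partition $\Sigma$ by putting $i$ and $k$ in one class if $x_i=x_k$ throughout $O$. In that case $h_i=h_k$, so each class $C$ has a single type $g_C$. We write $x_C$ for the common coordinate on $C$. Let
$$\mathcal T=\bigcap_{x\in O}T_xO\subseteq V_\Sigma .$$
This subspace contains the columns of $B$.

**Claim.** *If $v\in\mathcal T$, $C\in\Sigma$ and $v_C\ne0$, then $A1_C\in\mathcal T$.*

*Proof of the claim.* For each class $D$ with $v_D\neq0$, the ray $x_D+sv_D$, $s\ge0$, leaves $(-\pi,\pi)$ at
$$s_D(x)=\frac{\pi}{|v_D|}-\frac{x_D}{v_D}.$$
Suppose that $s_D=s_{D'}$ throughout $O$. Evaluating at the limit points $\pi1$ and $-\pi1$ and subtracting gives $v_D=v_{D'}$. Then $x_D=x_{D'}$ throughout $O$, so $D=D'$. Since $O$ is connected and analytic, the numbers $s_D(x)$ are therefore pairwise distinct on a dense subset of $O$.

Fix $x$ in this subset, and let $\lambda$ annihilate $T_xO$. The constant field $v$ and the field $Ag$ are tangent to $O$, hence so are their iterated Lie brackets. Up to sign, these include all derivatives of $s\mapsto Ag(x+sv)$ at $s=0$. By analyticity,
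$$\sum_{D\in\Sigma}(\lambda^TA1_D)\,g_D(x_D+sv_D)=0 \tag{A2}$$
for small $s$.

Delete the terms with zero coefficient. If a term with $v_D\ne0$ remains, choose the one with the least $s_D(x)$. Identity (A2) extends analytically to $0\le s<s_D(x)$. At the right endpoint this term diverges, while all the others stay bounded. This is a contradiction.

Thus $\lambda^TA1_C=0$, and so $A1_C\in T_xO$. By density and continuity of the tangent spaces, this holds for all $x\in O$. The claim follows.

Let $E\subseteq F$ be the union of the supports of the vectors in $\mathcal T$. It is a union of classes and contains $W$. Suppose that a follower $k$ listens to a member of a class $C\subseteq E$. Then either $k\in C$ or $(A1_C)_k>0$, and in both cases $k\in E$. Every follower can be reached from $U$, so $E=F$.

The claim now gives $AV_\Sigma\subseteq\mathcal T\subseteq V_\Sigma$. Since $A$ is invertible, these three spaces are equal. Hence $\Sigma$ is balanced and $O$ is open in $V_\Sigma$.

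As $\Pi$ is the coarsest balanced partition, $V_\Pi\subseteq V_\Sigma$. On the other hand, $h(0)\in V_\Pi$ and all the fields are tangent to $V_\Pi$, so $O\subseteq V_\Pi$. Therefore $V_\Sigma=V_\Pi$, and Krener's theorem completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1. The Map $\chi$ Is Onto and Is Conserved

Since $A$ is invertible, each $Y_m$ is nonempty. It is open, and the walls are nowhere dense, so it meets a cell $\Theta_n$ with $n_F=m$. Hence $\chi$ is onto.

In a steady state, $x=h(\bar\omega)\in V_\Pi$. Between kicks, $x$ satisfies (A1) with the continuous input $u=\dot\theta_U$. The right-hand side lies in $V_\Pi$ whenever $x$ does. By uniqueness of solutions, $x$ stays in $V_\Pi$.

A kick $w$ replaces $(m,x)$ by $(m+z,\ x+Bw-2\pi z)$, where
$$z_i=\left\lfloor\frac{x_i+(Bw)_i+\pi}{2\pi}\right\rfloor. \tag{B1}$$
The vector $z$ is constant on classes and vanishes on $R$. Thus $z\in\Gamma$, and the new $x$ is again in $V_\Pi$. By induction, $m+\Gamma$ is conserved.

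### B.2. Kicks Approximate Driven Trajectories

At a state off the walls, the admissible kicks are dense in $\mathbb R^U$. Indeed, each $\nu_i$ is an affine function of $w$, and if it is constant then agent $i$ stays off its walls.

**Lemma B1.** *Let $J\subseteq\mathcal N$. Let $\theta,\tilde\theta$ be continuous paths on $[a,b]$ that, for each $i\in J$, satisfy equation $i$ of (3) with the same label $n_i$. Suppose that $\|\theta(a)-\tilde\theta(a)\|\le\varepsilon$, and that $|\theta_j-\tilde\theta_j|\le\varepsilon$ on $[a,b]$ for $j\notin J$. Then $\|\theta-\tilde\theta\|\le\varepsilon$ on $[a,b]$.*

*Proof.* Put $y=\theta-\tilde\theta$ and take $\eta>0$. Suppose that $\max_iy_i(t)$ reaches $\varepsilon+\eta(1+t-a)$. At the first such time, a maximizing index $i$ lies in $J$ and satisfies $\dot y_i\ge\eta$. But maximality gives $\nu_i(\theta)\le\nu_i(\tilde\theta)$, so $\dot y_i\le0$ by monotonicity of $f_i$. This is a contradiction. Let $\eta\to0$, and then exchange the two paths. ∎

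Although velocities are unbounded near the walls, displacements over short times are uniformly small.

**Lemma B2.** *For every $\eta>0$ there is $\sigma>0$ such that every solution of (3) satisfies $\|\theta(t)-\theta(0)\|\le\eta$ for $0\le t\le\sigma$.*

*Proof.* By periodicity, we may assume $\theta(0)\in[-\pi,\pi]^N$. This cube meets finitely many cells. Choose a finite $\eta/3$-net in its intersection with each of them. For small $\sigma$, the solutions starting at the net points move by at most $\eta/3$ up to time $\sigma$. By Lemma B1 with $J=\mathcal N$, every other solution stays within $\eta/3$ of one of these. The triangle inequality gives the result. ∎

Let $\psi$ be a point on the steady-state solution of $P$. Let $\mathcal K_0$ be the set of states reached from $\psi+\mathbb R1+2\pi\mathbb Z^N$ by following (3) with finitely many kicks. Put
$$\mathcal K=\overline{\mathcal K_0}\cap Y.$$
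Both sets are invariant under translation by $\mathbb R1+2\pi\mathbb Z^N$. These translations commute with the flow and with kicks, and they preserve patterns. It therefore suffices to show that $\mathcal K_0$ meets a cell of $P'$.

**Lemma B3.** *A shift of the leaders' phases that starts in $\mathcal K$ and lands in $Y$ lands in $\mathcal K$. A driven trajectory that starts in $\mathcal K$ remains in $\mathcal K$.*

*Proof.* For the first claim, approximate the initial state by points of $\mathcal K_0$, and the shift by admissible kicks.

For the second, let $\bar\theta:[0,t_1]\to Y_m$ be a driven trajectory starting in $\mathcal K$. Take $\varepsilon>0$ so small that every point within $\varepsilon$ of its image lies in $Y_m$. By Lemma B2, we can divide $[0,t_1]$ into finitely many intervals on each of which $\bar\theta$, and every solution of (3), moves by at most $\varepsilon/3$.

Start from a point of $\mathcal K_0$ within $\varepsilon$ of $\bar\theta(0)$. At the beginning of each interval, kick the leaders to within $\varepsilon/3$ of $\bar\theta_U$. Suppose that the follower error at that time is at most $\varepsilon$. Then the state after the kick lies in $Y_m$, and it stays there during the interval because cells are invariant. The leader error remains at most $\varepsilon$. By Lemma B1 with $J=F$, so does the follower error.

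By induction, we reach a point of $\mathcal K_0$ within $\varepsilon$ of $\bar\theta(t_1)$. Let $\varepsilon\to0$. ∎

### B.3. Every Pattern in the Class Is Reached

Let $M=\{m\in\mathbb Z^F:\mathcal K\cap Y_m\ne\emptyset\}$.

**Step 1: if $m\in M$, then $\mathcal K$ contains every $\theta^*\in Y_m$ with $x=h(\Omega)$ for some $\Omega$.**

Start in $\mathcal K\cap Y_m$, and drive the leaders so that $\theta_U(t)=\theta_U^*+\Omega t1$ for $t\ge1$. By Lemma A1,
$$A\big(\theta_F(t)-\Omega t1-\theta_F^*\big)=x(t)-h(\Omega)\longrightarrow0.$$
Thus $\theta(t)-\Omega t1\to\theta^*$. By Lemma B3, rotation invariance, and the closedness of $\mathcal K$ in $Y$, we get $\theta^*\in\mathcal K$.

**Step 2: the listener classes can be made to cross their walls separately.**

For $C\in\Pi$ and $j\in U$, let $\alpha_{Cj}$ be the common value of $\alpha_{ij}$ over $i\in C$. Call $x\in V_\Pi\cap X$ *separated* if, for each $j\in U$, the sets
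$$\frac{\pi-x_C+2\pi\mathbb Z}{\alpha_{Cj}},\qquad C\in\Pi,\quad\alpha_{Cj}>0, \tag{B2}$$
are pairwise disjoint. The points that are not separated lie in countably many affine hyperplanes of $V_\Pi$. Under Assumption 3(a), Lemma A2 therefore gives a separated point $x^*$ reachable from $h(0)$. Under Assumption 3(b), take $x^*=h(0)$.

Each $Y_m$ contains a state with $x=h(0)$, and (A1) does not depend on $m$. By Step 1 and Lemma B3, for every $m\in M$ the set $\mathcal K\cap Y_m$ contains a state with $x=x^*$.

**Step 3: $M+\Gamma\subseteq M$.**

Let $H=\{z\in\mathbb Z^F:M+z\subseteq M\}$. This set is closed under addition. It contains $A\mathbb Z^F$, because $\mathcal K$ is $2\pi\mathbb Z^N$-invariant. A submonoid of the finite group $\mathbb Z^F/A\mathbb Z^F$ is a subgroup, so $H$ is a group.

Fix $j\in U$, and let $z(s)$ be the vector (B1) for $x=x^*$ and $w=se_j$. By Step 2 and Lemma B3, $z(s)\in H$ for every $s$ outside the discrete sets (B2). These sets are disjoint. Hence, when $s$ passes a point of the set belonging to $C$, the vector $z(s)$ increases by exactly $1_C$. Since $H$ is a group, $1_C\in H$. Every listener class has $\alpha_{Cj}>0$ for some $j$, so $\Gamma\subseteq H$.

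**Step 4: conclusion.**

Let $\Theta_{n'}$ carry a pattern $P'$ with $\chi(P')=\chi(P)$. By Step 3, $n'_F\in M$. The steady state of this cell lies in $Y_{n'_F}$ and has $x=h(\bar\omega')$, where $\bar\omega'$ is its frequency. By Step 1, it belongs to $\overline{\mathcal K_0}$. Since $\Theta_{n'}$ is open, it meets $\mathcal K_0$. Thus $P'$ is reachable from $P$.

Finally, split each kick of a successful sequence into kicks smaller than the prescribed bound. By density, the intermediate states can be chosen off the walls. Insert short waiting times between these kicks. The final state depends continuously on the waiting times near zero, so it remains in the open target cell. ∎

## Appendix C. Proof of Theorem 3

Constants in this appendix may depend on $q$. The graph is disconnected with probability $e^{-\Omega(N)}$.

Fix a leader $j$ and condition on its neighborhood $W$. Except with probability $e^{-\Omega(N)}$, we have $|W|\ge qN/2$ and $|R|\ge(1-q)N/2$, and we assume this. For $k\in R$, let $d_k$ be its number of neighbors in $W$.

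### C.1. The Listeners Are Singletons

Suppose that distinct $i,i'\in W$ lie in one class of some partition satisfying (1). The vector $1_W$ is the column of $B$, so $A1_W$ is constant on classes. Since $(A1_W)_k=d_k$ on $R$, each set
$$R_a=\{k\in R:d_k\equiv a\pmod 8\},\qquad a=0,\dots,7,$$
is a union of classes. Hence $i$ and $i'$ have equally many neighbors in each $R_a$.

We bound the probability of this last event. Let $S_a$ consist of the nodes of $R_a$ adjacent to exactly one of $i,i'$. The events $\{k\in S_a\}$ are independent over $k\in R$ and have probability $2q(1-q)(1/8+o(1))$. Thus all eight sets have size $\Omega(N)$, except with exponentially small probability.

Given these sets, their members choose between $i$ and $i'$ by independent fair coins. The probability of eight ties is $O(N^{-4})$. A union bound over $j,i,i'$ gives failure probability $O(1/N)$. The event concerns only the graph, so the conclusion holds for all assignments of types simultaneously.

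### C.2. The Remote Rows Are Independent Modulo Every Prime

We adapt the two-stage exposure argument of Nguyen and Paquette [23, Theorems 2.5 and 3.1]. Their additional columns are independent of the square block. Here the diagonal of $\mathcal L_{RR}$ depends on $\mathcal L_{RW}$, which we handle by conditioning on row sums.

Put $\gamma=\min\{q,1-q\}/4$ and $\beta=\max\{q,1-q\}$. Except with probability $e^{-\Omega(N)}$,
$$2\gamma|W|\le d_k\le(1-2\gamma)|W|\qquad\text{for all }k\in R. \tag{C1}$$
Then $\mathcal L_{RR}$ is strictly diagonally dominant and positive definite. By Hadamard's inequality, $1\le\det\mathcal L_{RR}\le N^N$.

Fix a prime $p\le N^N$. A symmetric matrix over a field has a nonsingular principal submatrix whose order is its rank. So if $\mathcal L_{RR}$ has nullity at least $N^{2/3}$ modulo $p$, there is a partition $R=I\sqcup J$ with $|J|\ge N^{2/3}$ such that $\mathcal L_{II}$ is invertible and
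$$\mathcal L_{JJ}=\mathcal L_{JI}\mathcal L_{II}^{-1}\mathcal L_{IJ}\quad\text{over }\mathbb F_p.$$
The right-hand side depends only on edges meeting $I$. The identity leaves at most one possibility for each edge inside $J$, so it has probability at most $\beta^{\binom{|J|}2}$. There are at most $N^N2^N$ pairs $(p,I)$. Except with probability $e^{-\Omega(N^{4/3})}$, the nullity is therefore below $N^{2/3}$ for all $p\le N^N$.

Now condition on the edges inside $R$ and on the numbers $d_k$. This fixes $\mathcal L_{RR}$, and we assume (C1) and the nullity bound. The neighborhoods in $W$ of the nodes $k\in R$ are independent uniform subsets of sizes $d_k$.

Reveal $\lfloor\gamma|W|\rfloor$ columns of $\mathcal L_{RW}$ one at a time. Given the previous columns, the entries of the next one are independent. By (C1), each entry takes each of the values $0$ and $-1$ with probability at least $\gamma$.

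Fix a prime $p$ dividing $\det\mathcal L_{RR}$. Consider the left kernel modulo $p$ of $\mathcal L_{RR}$ together with the columns revealed so far. If it contains $\lambda\ne0$, the next column has nonzero product with $\lambda$ with probability at least $\gamma$. To see this, condition on all its entries except one at which $\lambda$ is nonzero. Each such success lowers the dimension of the kernel by one.

The probability that a nonzero kernel survives is thus at most
$$\Pr\big[\operatorname{Bin}(\lfloor\gamma|W|\rfloor,\gamma)<N^{2/3}\big]=e^{-\Omega(N)},$$
uniformly in $p$. At most $N\log_2N$ primes divide the determinant, and modulo every other prime $\mathcal L_{RR}$ already has full rank. A union bound over these primes and over $j$ completes the proof. ∎
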